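# Exact complexity and new decidable classes for fragments of nest-free hyper parametric timed CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waga and André proved that model checking timed automata against nest-free Ext-HyperPTCTL is in 6EXPTIME when the parameters are integers and do not occur in LAST predicates. We study the larger *terminal* fragment. Its parameters may be rational and may occur in LAST predicates, except in the *persistent* operand of an until, which is checked along a stretch of the paths. For timed automata, we show that model checking this fragment is complete for alternating doubly exponential time with polynomially many alternations, and hence is in 2EXPSPACE. With $k$ blocks of parameter quantifiers it is $\Sigma_k^{\mathrm{EXP}}$-complete, so the existential case drops from 4EXPTIME to NEXPTIME. We then allow the model one integer parameter, which the formula does not quantify. Model checking remains decidable, and synthesis effective, if each group of paths coupled by a persistent operand has at most two parametric clocks in total. This answers two questions left open by Waga and André. These results hold over both dense and discrete time.

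## 1 Introduction

Parametric timed automata (PTAs) [AHV93] are timed automata (TAs) [AD94] whose timing bounds may be unknown constants. The logic Ext-HyperPTCTL of Waga and André [WA24] compares several executions of a PTA. It has parametric time bounds, quantifiers over parameters, and predicates on the number of occurrences of an event (COUNT) and on the time since its last occurrence (LAST).

The main decidability theorem of [WA24] concerns TAs and *RP formulas*: nest-free formulas whose parameters are integers and do not occur in LAST predicates. It places model checking in 6EXPTIME, without a matching lower bound. Three of the five example specifications of [WA24] are not RP formulas: clock drift, side-channel timing attacks, and robust observational non-determinism.

For parametric models, call $(h,*,1)$-PTA a PTA with one parameter, $h$ clocks compared with it, and any number of other clocks. In [WA24], non-parametric reachability formulas with two path variables are shown decidable for $(1,*,1)$-PTAs over discrete time. Synthesis in that case, and decidability for $(2,*,1)$-PTAs, are left open.

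We improve these results with a single reduction. A nest-free formula needs only a few time stamps of each execution, and we describe the possible time stamps in arithmetic. The main step shows that, with two parametric clocks and one integer parameter $p$, durations of runs are definable in Presburger arithmetic extended with multiplication by $p$.

### 1.1 Contributions

1. We define *terminal* formulas, which include all RP formulas and all five examples of [WA24] (Section 4).
2. We determine the exact complexity of model checking TAs against terminal formulas and against RP formulas (Theorem 12).
3. We extend decidability and synthesis to models with one unquantified integer parameter, under a width condition that allows two parametric clocks per group of coupled paths (Theorem 13). This answers both open questions (Corollary 15).
4. We show that four relaxations of these hypotheses each lead to undecidability (Proposition 16).

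| Model | [WA24] | This paper (terminal formulas) |
|---|---|---|
| TA | in 6EXPTIME for RP formulas | 2AEXP(poly)-complete |
| TA, existential parameters | in 4EXPTIME for RP formulas | NEXPTIME-complete |
| $(1,*,1)$-PTA, two paths | decidable for non-parametric $\exists\Diamond$ in discrete time; synthesis open | decidable with synthesis, for both until operators |
| $(2,*,1)$-PTA, $\exists\Diamond$ | open for two paths | decidable with synthesis, for any number of paths |

In the last two rows, the model parameter is an integer that the formula does not quantify.

## 2 Related works

### 2.1 Parametric timed model checking

The bounds of [WA24] come from a reduction to parametric TCTL with integer parameters [BDR08]. Comon and Jurski [CJ99] showed that the reachability relation of a TA is definable in mixed real and integer linear arithmetic. Our treatment of time stamps in TAs follows this idea.

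Quaas, Shirmohammadi and Worrell [QSW17] used this definability for the $\exists\Diamond$ fragment of parametric TCTL, with real parameters and difference constraints between them. They proved membership in EXPSPACE and NEXPTIME-hardness. Their logic allows nesting, but has no until, no sums of parameters and no comparison of paths. NEXPTIME-hardness in the existential case, with the automaton as part of the input, is essentially their result.

Reachability in $(2,*,1)$-PTAs over discrete time is decidable [BO17] and EXPSPACE-complete [GH21]. It is undecidable with three parametric clocks and one integer parameter [BBLS15]. Tan and Wang [TW26] recently proved undecidability with two clocks and two integer parameters, and computed the solution sets when the difference of the parameters is fixed. The idea of replacing two clocks by one bounded counter comes from [BO17]. These works concern reachability, whereas we must also keep track of the elapsed time.

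### 2.2 Hyperproperties and opacity

We use self-composition as in [HZJ21, WA24], and the observers of [WA24]. Execution-time opacity, which compares sets of durations, is coNEXPTIME-complete for TAs [DL26]. The closest result to our Theorem 10 is by André, Arcile and Lefaucheux [AAL24]. They describe the durations of PTAs with *one* clock and one parameter in a parametric variant of Presburger arithmetic.

### 2.3 Arithmetic and counter machines

The connection between two-way counter machines and Diophantine systems, including systems with one non-linear variable, is due to Gurari, Ibarra, Dang and Sun [GI82, DIS05, ID06]. Lemma 9 belongs to this line of work. We prove it directly, since we need a defining formula with arbitrary end configurations.

Our upper bounds use test points [FR75, Wei99], in an affine form like that of [HKM+24]. Haase [Haa14] related quantifier alternation in Presburger arithmetic to the weak exponential hierarchy. Our lower bounds use the Chinese remainder encoding of [SM73].

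## 3 Preliminaries

The time domain $\mathbb T$ is $\mathbb R_{\ge0}$ or $\mathbb N$. We write $\lfloor x\rfloor$ and $\langle x\rangle$ for integer and fractional parts, componentwise on vectors. Throughout, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and constants are written in binary. Each parameter is declared *integer* or *rational*, and ranges over $\mathbb N$ or $\mathbb Q_{\ge0}$ accordingly.

### 3.1 Parametric timed automata

A PTA $\mathcal A$ has finitely many clocks and locations. Each location has an invariant and a set of atomic propositions. Each edge has a guard and a set of clocks to reset. Guards and invariants are conjunctions of constraints $x\bowtie\gamma$, where $x$ is a clock and $\gamma$ is a natural number or a parameter. A clock is *parametric* if it is compared with a parameter. A TA is a PTA without parameters.

We assume one initial location; several would only add a finite case distinction. Given a parameter valuation, a *path* starts there with all clocks at zero. It is an infinite alternating sequence of delays $d_0,d_1,\ldots\in\mathbb T$ and edges that respects guards and invariants and satisfies $\sum_i d_i=\infty$.

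The self-composition $\mathcal A^m$ consists of $m$ copies of $\mathcal A$ with disjoint clocks and shared parameters. Each of its edges moves a nonempty set of copies simultaneously.

### 3.2 Arithmetic and complexity classes

*One-parametric Presburger arithmetic*, written $\mathrm{PrA}[p]$, is first-order logic over $(\mathbb Z,0,1,+,\le)$ extended with the function $x\mapsto p\cdot x$. The variable $p\in\mathbb N$ is never quantified.

**Theorem 1** ([BGW17, Theorem 1.15]; see also [MS25, Theorem 2]). *Given a $\mathrm{PrA}[p]$ formula, the set of values of $p$ for which it is satisfiable is ultimately periodic and can be computed.*

We also use three classical facts, all effective. Languages of finite words definable in monadic second-order logic are regular. Parikh images of regular languages are semilinear. The semilinear sets are exactly the Presburger-definable sets.

The class $\Sigma_k^{\mathrm{EXP}}$ is defined by alternating machines running in time $2^{\mathrm{poly}(n)}$ with $k$ quantifier blocks, the first existential. Thus $\Sigma_1^{\mathrm{EXP}}=\mathrm{NEXPTIME}$. The class 2AEXP(poly) is defined by alternating machines running in time $2^{2^{\mathrm{poly}(n)}}$ with polynomially many alternations. It is contained in 2EXPSPACE, and Presburger arithmetic is complete for it [Ber80].

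## 4 The terminal fragment

### 4.1 Syntax

Nest-free Ext-HyperPTCTL [WA24] has a Boolean level, a temporal level and a top level:

$$
\begin{aligned}
\beta ::={}& \top\mid\sigma_\pi\mid \mathrm{LAST}(\sigma_\pi)-\mathrm{LAST}(\sigma'_{\pi'})\bowtie lt\mid cnt_{\ge0}\bowtie c\mid (cnt\bmod N)\bowtie c\mid\neg\beta\mid\beta\vee\beta\\
\varphi ::={}& \exists\pi_1,\dots,\pi_m.\ \beta\,\mathcal U_{\bowtie\gamma}\,\beta\ \mid\ \forall\pi_1,\dots,\pi_m.\ \beta\,\mathcal U_{\bowtie\gamma}\,\beta\\
\psi ::={}& \varphi\mid\lambda\bowtie lt_{\ge0}\mid\neg\psi\mid\psi\vee\psi\mid\tilde\exists\lambda\,\psi .
\end{aligned}
$$

Here $\sigma,\sigma'$ are propositions, $\pi,\pi'$ are among the quantified path variables, and $\lambda$ is a parameter. The terms $lt$ and $cnt$ are integer linear terms over the parameters and over the quantities $\mathrm{COUNT}(\sigma_\pi)$, respectively. The subscript $\ge0$ requires nonnegative coefficients. As usual, $\Diamond_{\bowtie\gamma}\beta$ means $\top\,\mathcal U_{\bowtie\gamma}\,\beta$.

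**Definition 2** (terminal formulas). Let $\varphi$ be a temporal formula with left operand $\beta_1$ and right operand $\beta_2$. Its *persistent formula* $P$ and its *goal* $G$ are

$$
(P,G)=\begin{cases}(\beta_1,\beta_2)&\text{if $\varphi$ is existential,}\\(\neg\beta_2,\neg\beta_1)&\text{if $\varphi$ is universal.}\end{cases}
$$

A top-level formula is *terminal* if none of its persistent formulas contains a parameter.

Parameters may thus occur freely in time bounds, in goals and at the top level. Every RP formula is terminal. So are the five examples of [WA24], since their parametric LAST predicates all occur in goals. For the side-channel example, first rewrite the universal release as a negated existential until.

**Definition 3** (width). A *splitting* of a temporal formula partitions its path variables into blocks $b$ and writes $P$, up to propositional equivalence, as $\bigwedge_bP_b$, where $P_b$ mentions only variables of $b$. Let $\mathcal A$ have $h$ parametric clocks. The pair $(\mathcal A,\psi)$ has *width at most* $w$ if every temporal subformula of $\psi$ has a splitting with $h\,|b|\le w$ for all blocks $b$.

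For a TA the width is zero. An $\exists\Diamond$ formula has $P=\top$, so it splits into singletons whatever its goal.

**Example 4** (opacity). Let $\mathrm{Pub}(\lambda)$ be the formula

$$\exists\pi.\ \neg\mathrm{Goal}_\pi\ \mathcal U_{=\lambda}\ \big(\mathrm{Goal}_\pi\wedge\mathrm{COUNT}(\mathrm{Private}_\pi)=0\big),$$

and define $\mathrm{Priv}(\lambda)$ likewise with a positive count. The formula $\tilde\forall\lambda\,(\mathrm{Pub}(\lambda)\leftrightarrow\mathrm{Priv}(\lambda))$ says that public and private executions have the same durations. It is terminal, and has width at most two on every $(2,*,1)$-PTA.

### 4.2 Semantics

In [WA24], a temporal formula ranges over $m$ paths together with an ordering of their simultaneous edges. As in the self-composition theorem of that paper, we identify such an object with a *joint path*: a path of $\mathcal A^m$ in which every copy moves infinitely often.

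A *position* is a pair $(i,d)$ with $d\in\mathbb T$ and $d\le d_i$. Its time is $d_0+\dots+d_{i-1}+d$. Positions are ordered lexicographically, and those with the same index $i$ form a *stay*.

A *rise* of $\sigma_\pi$ is an edge at which $\sigma$ becomes true in copy $\pi$. At a position, $\mathrm{COUNT}(\sigma_\pi)$ is the number of rises so far. The value $\mathrm{LAST}(\sigma_\pi)$ is the time since the last rise, or since time $0$ if there has been none. Every Boolean-level formula has a constant truth value on each stay.

A joint path satisfies $\beta_1\,\mathcal U_{\bowtie\gamma}\,\beta_2$ if $\beta_2$ holds at some position whose time is $\bowtie\gamma$, and $\beta_1$ holds at all earlier positions. The quantifiers and connectives have their usual meaning. We write $\mathcal A\models_v\psi$ for satisfaction under the parameter valuation $v$.

### 4.3 Problems

> **Model checking problem.** *Input:* a PTA $\mathcal A$ and a formula $\psi$. *Problem:* is $\{v:\mathcal A\models_v\psi\}$ nonempty?
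>
> **Synthesis problem.** *Input:* the same. *Problem:* describe this set in a decidable formalism.

A $\Sigma_k$ *formula* is a formula in prenex form with at most $k$ alternating blocks of parameter quantifiers, the first existential. Free parameters count as part of the first block.

## 5 Reduction of terminal formulas to arithmetic

### 5.1 From formulas to time stamps

A *marked PTA* $\mathcal B$ has a set of accepting edges and a finite set of *marks*. Each edge carries a possibly empty set of marks. A path is *accepting* if it takes accepting edges infinitely often and carries each mark exactly once. The *stamp set* $\mathrm{St}(\mathcal B)$ consists of the vectors $\mathbf t$ for which some accepting path carries each mark $j$ at time $t_j$.

A *linear condition* is a Boolean combination of linear inequalities with integer coefficients and of tests "$x$ is an integer".

**Lemma 5** (reduction to stamp sets). *Let $\mathcal A$ have $h$ parametric clocks, and let $\varphi$ be a terminal temporal formula with a splitting. If $\varphi$ is existential, it is equivalent on $\mathcal A$ to a computable finite disjunction of formulas*

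$$\exists(\mathbf t_b)_b:\quad \Gamma\ \wedge\ \bigwedge_b\mathbf t_b\in\mathrm{St}(\mathcal B_b).$$

*If $\varphi$ is universal, the same holds for $\neg\varphi$. Here $\Gamma$ is a linear condition on stamps and parameters. Each $\mathcal B_b$ uses only the parameters of $\mathcal A$ and has at most $h|b|$ parametric clocks.*

*For the splitting with one block, the construction takes exponential time. The numbers of clocks and marks, the bit lengths of the constants, and the size of each $\Gamma$ are polynomial.*

*Proof.* Let $J=\{t\in\mathbb T:t\bowtie\gamma\}$. Consider three conditions on a joint path with a designated position $f$.

- **(E)** The time of $f$ is in $J$, the goal $G$ holds at $f$, and $P$ holds at all positions before $f$.
- **(A1)** The goal $G$ holds at $f$, and $P$ holds at all positions $\le f$ whose time is in $J$.
- **(A2)** $P$ holds at all positions whose time is in $J$.

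An existential formula holds exactly when (E) can be met. A universal formula fails exactly when (A1) or (A2) can be met. Indeed, each of them refutes the until. Conversely, a refuting path satisfies (A2) if $\beta_1$ holds everywhere on it. Otherwise it satisfies (A1), with $f$ the first position violating $\beta_1$.

*Separating the blocks.* We claim that the requirement on $P$ can be imposed block by block, on joint paths $\rho_b$ with positions $f_b$ that have a common time $t$. There is one special case. If $P$ is false at the initial position, then (E) forces $f$ to be initial, and we require this of every $f_b$.

Projection onto a block is monotone and surjective on positions, and it preserves time. So the requirement on $P$ implies the same requirement on each $P_b$.

Conversely, merge the paths $\rho_b$ chronologically. Put the edges preceding the positions $f_b$ before all other edges, and place $f$ between the two groups, at time $t$. This proves the claim for (A1) and (A2).

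For (E), we may assume that $P$ holds initially. If $P_b$ fails at $f_b$, then $f_b$ directly follows an edge taken at time $t$. Take these edges, for all such $b$, simultaneously as the last edge before $f$. Then $P$ holds at all positions before $f$.

*The automata.* Fix one of the three conditions. The automaton $\mathcal B_b$ simulates $\mathcal A^{|b|}$. It takes an extra edge at the start, at time $0$, and another extra edge to designate $f_b$. A cyclic index in its locations makes acceptance mean that every copy moves infinitely often.

It evaluates $P_b$ with observers, as in [WA24]. Each count is stored both capped above the largest constant of $\varphi$ and modulo the product of the moduli of $\varphi$. Each LAST value in $P_b$ is measured by a new clock. A difference of two such clocks changes only when one of them is reset. Its comparison with a constant can then be updated by a guard on the other clock. Since $P_b$ has no parameter, the new clocks are not parametric.

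One mark, with time $t_b$, is placed on the designating edge. For each $\sigma_\pi$ in $\varphi$ with $\pi\in b$, a mark with time $r_{\sigma,\pi}$ is placed on the last rise before $f_b$, or on the starting edge if there is none. The automaton guesses this edge and verifies the guess in its locations.

We take a disjunct for each choice of the locations and stored counts at the positions $f_b$, and the automata verify this choice. At $f$ we have

$$\mathrm{LAST}(\sigma_\pi)-\mathrm{LAST}(\sigma'_{\pi'})=r_{\sigma',\pi'}-r_{\sigma,\pi},$$

so in each disjunct $G$ becomes a linear condition. We put it in $\Gamma$, except for (A2). We also put in $\Gamma$ that all $t_b$ are equal.

For (E), we add $t_b\in J$ to $\Gamma$. The automaton checks $P_b$ on every stay completed before $f_b$. It also checks $P_b$ on the stay of $f_b$ if positive time has elapsed in it, which one more clock detects.

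For (A1) and (A2), call a stay *bad* if it violates $P_b$. In (A1), only the part of the path up to $f_b$ is considered, and its last stay ends at the designating edge. The automaton declares each bad stay *early* or *late*, with all early stays before all late ones. It marks the end $u$ of the last early stay and the beginning $u'$ of the first late stay.

We add to $\Gamma$ that $u$ is below every element of $J$ and that $u'$ is above every element of $J$. For each choice of $\bowtie$, these are linear conditions on $u,u',\gamma$. If there is no early or no late stay, we use a separate disjunct without the corresponding mark and condition.

These conditions ensure that no bad stay meets $J$. Conversely, suppose no bad stay meets $J$. If $J$ is empty, declare them all late. Otherwise each lies entirely below or entirely above the interval $J$, and only finitely many lie below, since time diverges.

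The size bounds follow from the construction. ∎

### 5.2 From time stamps to ticks

A *tick automaton* has finitely many control states, and counters that range over $\{0,\dots,p\}$ for some $p\ge1$ and start at zero. A transition does one of the following:

- it *ticks*, adding one to every counter, provided all are below $p$;
- it resets one counter;
- it tests one counter for $<p$ or for $=p$;
- it leaves the counters unchanged and carries a set of marks.

We write $c\xrightarrow{d}c'$ if some run from configuration $c$ to configuration $c'$ has exactly $d$ ticks. Let $o(\mathbf t)$ be the order type of $(0,\langle t_1\rangle,\langle t_2\rangle,\dots)$. The next lemma is a form of the region construction [AD94].

**Lemma 6** (discretisation). *Let $\mathcal B$ be a marked PTA with $h$ parametric clocks whose only parameter, if any, is an integer $p\ge1$. One can construct a tick automaton with $h$ counters, and sets $F_o$ of control states, all independent of $p$, with the following properties.*

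1. *No run from the initial configuration carries a mark twice, and a tick separates any two visits to $F_o$.*
2. *We have $\mathbf t\in\mathrm{St}(\mathcal B)$ if and only if some such run visits $F_{o(\mathbf t)}$ infinitely often and carries each mark $j$ after exactly $\lfloor t_j\rfloor$ ticks.*

*Its size is $|\mathcal B|\,(C+K+2)^{O(K+1)}$, where $C$ is the largest constant and $K$ is the number of clocks and marks.*

*Proof.* Ticks represent the passage of integer times. The control stores the location and the marks already seen. It also stores the order type of the fractional parts of the following times: zero, the current time, the last reset of each clock, and the marks already seen.

Let $k_x$ be the number of ticks since clock $x$ was reset. Then

$$x=k_x+\langle\text{current time}\rangle-\langle\text{reset time of }x\rangle .$$

So a comparison of $x$ with an integer is determined by the comparison of $k_x$ with that integer and by the order type. The control stores $\min(k_x,C+1)$.

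A parametric clock also has a counter and a flag. While the flag is down, the counter equals $k_x$. Just before a tick, a counter equal to $p$ is reset and its flag is raised, which records $k_x>p$. A reset of the clock resets the counter and lowers the flag.

The automaton first checks the initial invariant. To simulate a delay and an edge, it performs some ticks and inserts the new fractional part into the stored order. If there was no tick, this part must be at least the previous one. Over discrete time, it must be zero. The automaton then checks the source invariant and the guard, performs the resets, checks the target invariant, and carries the marks of the edge, refusing repeated marks. Since invariants are convex, these checks suffice.

Every path yields such a run. Conversely, a run simulating infinitely many edges yields a sequence of delays and edges, because $[0,1)$ is dense and has no maximum. Time diverges exactly when there are infinitely many ticks. After each simulated edge, the automaton passes through $F_o$ if all marks have been seen with order type $o$, and both a tick and an accepting edge have occurred since its previous passage.

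It remains to realise *every* vector with given integer parts and order type. For an increasing bijection $g$ of $[0,1)$, apply $\tau\mapsto\lfloor\tau\rfloor+g(\langle\tau\rangle)$ to all times of a path. This preserves all comparisons of clocks with integers. Any two vectors with the same integer parts and order type are related by such a map. ∎

For fixed $p$ there are finitely many configurations. Hence $\mathbf t\in\mathrm{St}(\mathcal B)$ if and only if there is a run

$$
c_0\xrightarrow{d_1}\cdot\xrightarrow{\theta_1}\cdot\xrightarrow{d_2}\cdots\xrightarrow{d_r}\cdot\xrightarrow{\theta_r}\cdot\xrightarrow{e}c\xrightarrow{e'}c \tag{1}
$$

such that:

- $c_0$ is initial, the control state of $c$ is in $F_{o(\mathbf t)}$, and $e'\ge1$;
- the $\theta_i$ are transitions whose sets of marks partition the marks;
- $\lfloor t_j\rfloor=d_1+\dots+d_i$ whenever $\theta_i$ carries $j$.

It therefore remains to define the relation $c\xrightarrow{d}c'$.

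### 5.3 Parikh images of bounded walks

**Definition 7** (walker). A *walker* has finitely many states and transitions. Each transition changes an integer *level* by $-1$, $0$ or $1$. Some states are *pinned* to $0$ or to $p$. A configuration is a pair $(q,z)$ with $0\le z\le p$, where a pinned state may occur only at its own level. The *Parikh vector* of a run counts the uses of each transition.

**Lemma 8** (stars of slices). *Let $S\subseteq\mathbb N\times\mathbb N^k$ be semilinear, and let $S_p=\{\mathbf v:(p,\mathbf v)\in S\}$. The set $S_p^*$ of finite sums of elements of $S_p$ is effectively $\mathrm{PrA}[p]$-definable.*

*Proof.* Since $(S\cup S')_p^*=S_p^*+(S')_p^*$, it suffices to treat a linear set, with base $(a_0,\mathbf w_0)$ and periods $(a_i,\mathbf w_i)$.

Let $L\ge1$ be a common multiple of the nonzero $a_i$ with $i\ge1$. Split the set according to the coefficient of each such period modulo $L/a_i$. This reduces the problem to the case where every period has $a_i\in\{0,L\}$.

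In that case, $\mathbf v$ is a sum of $j\ge1$ elements of $S_p$ if and only if $p\ge a_0$, $L$ divides $p-a_0$, and there are $m_i\in\mathbb N$ with

$$\mathbf v=j\,\mathbf w_0+\sum_{i\ge1} m_i\mathbf w_i,\qquad \sum_{i\ge1} a_im_i=j\,(p-a_0).$$

Necessity follows by summing. For sufficiency, give each of the $j$ summands exactly $(p-a_0)/L$ occurrences of periods with $a_i=L$, and give all remaining occurrences to the first summand. The only non-linear term is $j\cdot p$. Finally, add the empty sum. ∎

**Lemma 9** (Parikh vectors of walkers). *For states $q,q'$ of a walker, the relation "some run from $(q,z)$ to $(q',z')$ has Parikh vector $\mathbf v$" is effectively $\mathrm{PrA}[p]$-definable in $z,z',\mathbf v$.*

*Proof.* Let the walker have $s$ states. Call a run *simple* if it repeats no configuration, except that it may end where it starts.

*Simple runs.* Encode a simple run by a word of length $p+1$. The letter at each level lists the transitions taken from that level, and compares the level with $z$ and $z'$. Monadic second-order logic can state that these transitions respect the bounds and pins and form one simple run between the given configurations. This needs only degree conditions and connectivity. The encodings therefore form a regular language. By Parikh's theorem, the tuples $(p,z,z',\mathbf v)$ of simple runs form an effectively semilinear set.

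*Decomposition.* For a state $r$ visited by a run, let $\mathrm{lo}(r)$ be the lowest level at which it is visited. Runs with given endpoints and Parikh vector all visit the same states. Choose one that minimises $\sum_r\mathrm{lo}(r)$.

Cut it at one occurrence of each configuration $(r,\mathrm{lo}(r))$, and remove simple cycles from each piece until the piece is simple. We obtain a multiset of simple cycles and a *skeleton* made of at most $s+1$ simple runs. Every $(r,\mathrm{lo}(r))$ is an endpoint of one of these runs.

Assign each removed cycle to a state, as follows.

- If it contains a pinned state $r$, it already passes through $(r,\mathrm{lo}(r))$. Assign it to $r$.
- Otherwise, let $(r,l)$ be a lowest configuration on it. Translate the cycle down by $l-\mathrm{lo}(r)\ge0$ and assign it to $r$. It remains a valid cycle.

Inserting every cycle into the skeleton at its configuration $(r,\mathrm{lo}(r))$ gives a run with the original endpoints and Parikh vector.

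*Few cycles are tall.* Let $r$ be unpinned with $l=\mathrm{lo}(r)\ge s$. Call a cycle assigned to $r$ *tall* if it reaches level $l+s$. We claim that at most $s$ of these cycles, counted with multiplicity, are tall.

A tall cycle visits all $s+1$ levels $l,\dots,l+s$, so it visits some state at two of them. Among $s+1$ tall cycles, two would do so for the same state $r'$. We could then name them $C_1$ and $C_2$ so that $C_1$ visits $(r',i)$ and $C_2$ visits $(r',j)$, with $l\le i<j\le l+s$.

Translate $C_2$ down by $j-i$. This is valid, because $j-i\le s\le l$ and $C_2$ has no pinned state. Insert it into $C_1$ at $(r',i)$, and insert all other cycles as before. The new run has the same endpoints and Parikh vector. It contains the whole skeleton, and it also visits $r$ below level $l$. This contradicts minimality and proves the claim.

*The formula.* Add the tall cycles, at most $s^2$ in all, to the skeleton. Every other cycle assigned to an unpinned state with $\mathrm{lo}(r)\ge s$ spans at most $s$ levels, so it has length at most $s^2$.

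Put $K=s^2+s+1$. We have found configurations $c_0=(q,z),c_1,\dots,c_K=(q',z')$ such that $\mathbf v$ is the sum of the Parikh vectors of:

1. one simple, possibly empty, run from $c_{i-1}$ to $c_i$, for each $i$;
2. any number of cycles of length at most $s^2$ through the $c_i$;
3. any number of simple cycles through those $c_i$ whose level is in $\{0,\dots,s-1,p\}$.

Conversely, every such sum is the Parikh vector of a run from $c_0$ to $c_K$.

Item 1 is Presburger-definable by the first step. Item 2 involves finitely many sequences of transitions. Each has a constant Parikh vector and a Presburger condition for being executable at $c_i$. In item 3, the level is a constant or $p$. So for each of finitely many choices of $c_i$, the vectors of the cycles form a slice $S_p$ of a semilinear set, and Lemma 8 applies. ∎

### 5.4 Durations with two counters

**Theorem 10** (definability of durations). *For a tick automaton with two counters and control states $q,q'$, the relation $(q,x,y)\xrightarrow{d}(q',x',y')$, for $p\ge1$, is effectively $\mathrm{PrA}[p]$-definable.*

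*Proof.* We reduce to Lemma 9.

Consider first a run without resets that has $d$ ticks and starts from $(x,y)$. Before its last tick, both counters are below $p$. After that tick, or throughout if $d=0$, the tests depend only on whether $x+d=p$ and whether $y+d=p$. So such a run exists if and only if

$$\max(x,y)+d\le p\quad\text{and}\quad d\in U, \tag{2}$$

where $U\subseteq\mathbb N$ depends only on the two control states and these two equalities. The set $U$ consists of the tick counts of a finite automaton, so it is effectively ultimately periodic. Thus runs without resets are Presburger-definable.

Call a run without resets followed by one reset a *round*. Any run with a reset consists of a first round, a sequence of further rounds, and a suffix without resets. It remains to define the middle sequence.

Just after a reset, let $a$ be the value of the other counter. Represent the counters by the name of the one just reset and by a level $z$:

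$$z=a\ \text{ after a reset of }x,\qquad z=p-a\ \text{ after a reset of }y.$$

Consider a round with $d$ ticks that takes level $z$ to level $z'$. Its *slack* is $p-a-d$. Its *weight* is $d$, plus the value of $y$ before the round, minus the value of $y$ after it. Direct calculation gives:

| Previous reset | Next reset | $d$ | Slack | Weight |
|---|---|---|---|---|
| $x$ | $x$ | $z'-z$ | $p-z'$ | $0$ |
| $x$ | $y$ | $p-z'$ | $z'-z$ | $p+z-z'$ |
| $y$ | $x$ | $z'$ | $z-z'$ | $0$ |
| $y$ | $y$ | $z-z'$ | $z'$ | $z-z'$ |

By (2), the round is possible exactly when its slack is nonnegative and $d\in U$. Here $U$ depends on the control states, on whether the slack is zero, and on whether $a=0$. By the table, this is a finite disjunction of conjunctions of conditions, each placing one of

$$z,\quad p-z,\quad z',\quad p-z',\quad z'-z,\quad z-z'$$

in an ultimately periodic subset of $\mathbb N$.

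A walker can check these conditions. It keeps the residues of its level and of $p$, modulo a common period, in its state. It checks $z\ge c$ by moving down $c$ steps and back. To check $z=c$, it also passes through a state pinned to $0$ at the bottom. Tests on $p-z$ are symmetric.

To simulate a round, the walker guesses a disjunct and tests $z$. It then moves monotonically to $z'$, while a finite automaton checks the direction and the distance. Finally it tests $z'$.

If the round ends by resetting $y$, give weight $-1$ to each upward step of the monotone move and weight $1$ to each downward step. In the second row of the table, add one stationary step of weight $p$. All other steps have weight zero. The walker then accumulates exactly the weight of the round.

The total weight is a linear form in the Parikh vector with coefficients in $\{-1,0,1,p\}$, hence a $\mathrm{PrA}[p]$ term. By telescoping, the number of ticks in a sequence of rounds is its total weight, plus the final value of $y$, minus the initial value of $y$. Lemma 9, together with the condition that the initial residues are correct, gives the required formula. ∎

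## 6 Decidable subclasses and their complexity

### 6.1 Non-parametric model against terminal formulas

For integers $L\ge H\ge1$ and nonnegative real vectors, write $\mathbf x\equiv_{H,L}\mathbf x'$ if $\lfloor\mathbf x\rfloor\equiv\lfloor\mathbf x'\rfloor\pmod L$ and, for every integer vector $\mathbf a$ with $\|\mathbf a\|_\infty\le H$:

- $\mathbf a\cdot\lfloor\mathbf x\rfloor-c$ and $\mathbf a\cdot\lfloor\mathbf x'\rfloor-c$ have the same sign for all integers $|c|\le L$;
- $\mathbf a\cdot\langle\mathbf x\rangle-c$ and $\mathbf a\cdot\langle\mathbf x'\rangle-c$ have the same sign for all integers $|c|\le H$.

A set is *$(H,L)$-invariant* if it is a union of equivalence classes. Integrality tests are invariant. So is an inequality $\mathbf a\cdot\mathbf x\bowtie c$ with $\|\mathbf a\|_1+|c|\le H$. Indeed, either $|\mathbf a\cdot\lfloor\mathbf x\rfloor-c|>\|\mathbf a\|_1$ and the integer parts decide it, or the class determines this integer and the fractional parts decide it.

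**Lemma 11** (test points). *For dimension at most $D$ and $L\ge H\ge1$, there is a computable $H'=(2DH)^{O(D^2)}$ such that the following holds with $L'=L\cdot H'!$. For every nonnegative $(\mathbf x,\mathbf y)$ there is a map*

$$g(\mathbf x')=\frac{M\lfloor\mathbf x'\rfloor+\mathbf u}{\delta}+\frac{M'\langle\mathbf x'\rangle+\mathbf u'}{\delta'}$$

*such that $(\mathbf x',g(\mathbf x'))\equiv_{H,L}(\mathbf x,\mathbf y)$ whenever $\mathbf x'\equiv_{H',L'}\mathbf x$. All entries are integers. Those of $\mathbf u$ are at most $H'L$ in absolute value, and the others at most $H'$.*

The proof is in Appendix A. It follows that a projection of an $(H,L)$-invariant set is $(H',L')$-invariant. Moreover, a rational point $\mathbf x$ of the projection has a rational witness $g(\mathbf x)$, of bit size $\mathrm{poly}(D)\cdot(\mathrm{size}(\mathbf x)+\log(H'L))$.

**Theorem 12** (complexity of model checking). *Over dense or discrete time:*

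1. *Model checking TAs against terminal formulas is 2AEXP(poly)-complete.*
2. *For each fixed $k\ge1$, model checking TAs against terminal $\Sigma_k$ formulas is $\Sigma_k^{\mathrm{EXP}}$-complete.*

*The lower bounds hold for one fixed TA with one clock, and for RP formulas without LAST or COUNT.*

*Proof of the upper bounds.* Let $n$ be the input size. Put $\psi$ in prenex form with $k\le n+1$ blocks. Apply Lemma 5 with one block of paths, and then Lemma 6. The tick automata have no counters and at most $N=2^{\mathrm{poly}(n)}$ states. Each disjunct has at most $D=\mathrm{poly}(n)$ parameters and stamps. Choose $H_0=2^{\mathrm{poly}(n)}$ above $\|\mathbf a\|_1+|c|$ for all linear inequalities involved.

*Stamp sets.* The lengths accepted by a unary automaton with $N$ states form a union of progressions $a+b\mathbb N$ with $a\le2N^2$ and $0\le b\le N$ (compare [Chr86]). To see this, note that an accepting run of length $l\ge N$ passes through a state on a cycle of some length $b\le N$. Take a shortest accepting run through that state with length $a\equiv l\pmod b$. Then $a\le\min(l,2Nb)$, and all of $a+b\mathbb N$ is accepted.

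By (1), each stamp set is therefore a union of *pieces*. A piece fixes the order type, the transitions $\theta_i$, and one progression $a_i+b_i\mathbb N$ for each $d_i$. Each piece is $(H_0,L)$-invariant for

$$L=2H_0N^2\prod_i\max(b_i,1)\le2^{\mathrm{poly}(n)}.$$

The whole stamp set is $(H_0,L_0)$-invariant for $L_0=2H_0N^2\cdot N!$.

*Evaluation at a valuation.* Let $\mathbf x$ be a rational valuation. If a disjunct of Lemma 5 has a witness at $\mathbf x$, that witness lies in a piece. Apply Lemma 11 to this piece conjoined with $\Gamma$. It gives a witness $g(\mathbf x)$, where all entries of $g$ are at most $2^{\mathrm{poly}(n)}$.

There are $2^{\mathrm{poly}(n)}$ such maps, so we can try them all. To test a candidate, evaluate $\Gamma$, enumerate the sequences $\theta_1,\dots,\theta_r$ in (1), and check each $d_i$ by repeated squaring of a Boolean matrix. The final cycle is checked by graph search. Hence the quantifier-free part of $\psi$ can be evaluated deterministically in time $2^{\mathrm{poly}(n)}\cdot\mathrm{poly}(\mathrm{size}(\mathbf x))$.

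*Parameter quantifiers.* For the moment, let rational parameters range over the reals. Define $(H_{j+1},L_{j+1})=(H_j',L_j')$. The quantifier-free part of $\psi$ defines an $(H_1,L_1)$-invariant set. After the innermost $j$ blocks, we obtain an $(H_{j+1},L_{j+1})$-invariant set. For $j\le k+1$,

$$\log H_j\le n^{O(k)},\qquad \log L_j\le\log L_0+\sum_{i\le j}H_i\log H_i\le2^{n^{O(k)}}.$$

Now apply Lemma 11 from the outermost block inwards, to witnesses for existential blocks and to counterexamples for universal ones. Each block can be restricted to rational values of bit size $2^{n^{O(k)}}$. Integer coordinates stay integers, because the equivalence preserves integrality. In particular, the real and rational interpretations agree.

An alternating machine guesses these values and evaluates the quantifier-free part. It uses $k$ blocks and time $2^{n^{O(k)}}$. This gives $\Sigma_k^{\mathrm{EXP}}$ for fixed $k$, and 2AEXP(poly) in general. ∎

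*Proof of the lower bounds.* With integer parameters, the top level expresses $\lambda=\lambda'+\lambda''$ and has all first-order connectives. It thus contains Presburger arithmetic, and the first bound follows from [Ber80]. The second takes two steps.

*A fixed TA simulates succinct graphs.* The TA has one clock $x$, an initial location $\iota$, and locations $(b,b',e)\in\{0,1\}^3$, with propositions identifying $\iota$ and the three bits. Its edges are all those of the forms

$$\iota\to(0,b',1),\qquad (b,b',e)\to(b',b'',1-e).$$

Each edge has guard $x=1$ and resets $x$.

Let a Boolean circuit describe the edges of a graph on $\{0,1\}^l$ in which $1^l$ has no successor. Use $l$ path variables whose first bits give a *current* vertex and whose second bits give a *next* vertex. Use one further path variable per gate, whose second bit gives the value of that gate. Define four Boolean formulas of polynomial size:

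- Init: every copy is in $\iota$.
- Sync: no copy is in $\iota$, and all third bits agree.
- Edge: the gate values are correct and the circuit accepts the current and next vertices.
- End: the current vertex is $1^l$.

Put

$$\mathrm{Walk}(\lambda)=\exists\vec\pi.\ \big(\mathrm{Init}\vee(\mathrm{Sync}\wedge\mathrm{Edge})\big)\ \mathcal U_{=\lambda}\ (\mathrm{Sync}\wedge\mathrm{End}).$$

Before the witnessing position, every edge moves all copies, since the first edge that failed to do so would falsify both operands. The witnessing position begins its stay, since Edge fails at $1^l$. So $\mathrm{Walk}(\lambda)$ holds exactly when the graph has a walk of length $\lambda-1$ from $0^l$ to $1^l$.

*Encoding alternation.* Fix a language in $\Sigma_k^{\mathrm{EXP}}$ and an input of length $n$. After exponential padding, the logspace reductions of [Sto76, Wra76] give an equivalent quantified Boolean formula $\exists X_1\forall X_2\cdots QX_k\,F$. The matrix $F$ is in 3-CNF for odd $k$ and in 3-DNF for even $k$. It has exponential size. Each clause or term, and the block of each variable, is computable in space $\mathrm{poly}(n)$.

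Let $r_i$ be the $i$-th prime, which is also computable in polynomial space. A number $a\in\mathbb N$ encodes the assignment in which variable $i$ is true if and only if $r_i\nmid a$. Define:

- $S_j$, for $1\le j\le k$: the numbers that make some variable outside $X_j$ true;
- $S_0$: the numbers that falsify some clause if $k$ is odd, or satisfy some term if $k$ is even.

Each set is a union of exponentially many conditions on divisibility by at most three primes. Each condition is computable from its index in polynomial space.

For each $S_j$, build a succinct graph as follows. From $0^l$, simulate a machine that guesses an index and computes its condition. A step counter pads this phase to exactly $T=2^{\mathrm{poly}(n)}$ steps. From then on, each step increments counters modulo the chosen primes, starting from zero. A step to $1^l$ is allowed whenever the condition holds.

The edge relation has a polynomial-size circuit, and the walks to $1^l$ have lengths $T+1+S_j$. Thus the corresponding formula satisfies $\mathrm{Walk}_j(a+T+2)\iff a\in S_j$.

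Quantify $a_j$ and $a_j'$ in block $j$, relative to the condition

$$a_j'=a_j+T+2\ \wedge\ \neg\mathrm{Walk}_j(a_j').$$

By the Chinese remainder theorem, the permitted $a_j$ encode all assignments to $X_j$. They are divisible by the primes of all other blocks, so $a_1+\dots+a_k$ encodes the combined assignment.

In the last block, also quantify $\lambda$ relative to $\lambda=a_1+\dots+a_k+T+2$. Then $F$ is expressed by $\neg\mathrm{Walk}_0(\lambda)$ for odd $k$, and by $\mathrm{Walk}_0(\lambda)$ for even $k$. The result is a $\Sigma_k$ RP formula, computable in polynomial time. ∎

### 6.2 One parameter in the model

A *separated formula* is a finite disjunction of formulas $\alpha(\lfloor\mathbf x\rfloor)\wedge\chi(\langle\mathbf x\rangle)$, where $\alpha$ is in $\mathrm{PrA}[p]$ and $\chi$ is a Boolean combination of linear inequalities. Satisfiability of separated formulas is decidable by Theorem 1.

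**Theorem 13** (decidability and synthesis for width two). *Let $\mathcal A$ be a PTA whose only parameter, if any, is an integer parameter $p$. Let $\psi$ be a terminal formula that does not quantify $p$, and suppose that $(\mathcal A,\psi)$ has width at most two. Then, over dense or discrete time:*

1. *One can compute a separated formula defining $\{v:\mathcal A\models_v\psi\}$.*
2. *Model checking is decidable.*
3. *The values of $p$ that occur in solutions form a computable ultimately periodic set.*

*The formula $\psi$ may contain any number of other integer or rational parameters, free or quantified.*

*Proof.* Suitable splittings can be found by exhaustive search. Apply Lemma 5 to them. Every resulting marked PTA has at most two parametric clocks.

For $p\ge1$, add unused parametric clocks if necessary to have exactly two. Lemma 6, characterisation (1) and Theorem 10 give a separated formula for each stamp set. For $p=0$, substitute $0$ for $p$. The tick automaton then has no counters and its tick counts are ultimately periodic, so (1) again gives a separated formula.

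Linear conditions are separated. For an inequality $\mathbf a\cdot\mathbf x\bowtie c$, distinguish the finitely many values of $\lfloor\mathbf a\cdot\langle\mathbf x\rangle\rfloor$, and whether $\mathbf a\cdot\langle\mathbf x\rangle$ is an integer.

Separated formulas are closed under Boolean operations. They are also closed under existential quantification of any variable other than $p$. In each disjunct, quantify the integer part in $\alpha$, and eliminate the fractional part from $\chi$ by Fourier–Motzkin elimination. This elimination is valid over both $\mathbb Q$ and $\mathbb R$. For an integer variable, set the fractional part to zero.

Induction on $\psi$ now proves item 1. Quantifying all remaining parameters except $p$ and applying Theorem 1 proves items 2 and 3. ∎

**Remark 14.** Over discrete time, items 1 and 2 also hold for a rational model parameter, with $\mathrm{PrA}[\lfloor p\rfloor]$ in place of $\mathrm{PrA}[p]$. When $p$ is not an integer, both $x<p$ and $x\le p$ mean $x\le\lfloor p\rfloor$. Likewise, both $x>p$ and $x\ge p$ mean $x>\lfloor p\rfloor$, and $x=p$ is false. So the stamp sets remain separated.

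**Corollary 15** (the open cases of [WA24]). *Let the model parameter be an integer that the formula does not quantify. Over dense or discrete time, model checking is decidable and synthesis is effective for:*

1. *$(1,*,1)$-PTAs against terminal formulas with at most two path variables per temporal subformula;*
2. *$(2,*,1)$-PTAs against nest-free formulas whose temporal operators are all $\exists\Diamond_{\bowtie\gamma}$, with any number of path variables.*

*Proof.* In the first case, use one block. In the second, $P=\top$, so the formula is terminal and splits into singletons. Both cases have width at most two. ∎

Item 1 answers the synthesis question of [WA24]: for a non-parametric formula, the solutions form a computable finite union of arithmetic progressions. Item 2 answers the question about $(2,*,1)$-PTAs.

### 6.3 Limits of decidability

**Proposition 16** (undecidable extensions). *Model checking becomes undecidable if the hypotheses of Theorem 13 are relaxed to allow any one of the following:*

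1. *width three;*
2. *two integer parameters in the model;*
3. *quantification of $p$ in the formula;*
4. *a parameter in a persistent formula, even when the model is a TA.*

*Proof.* Reachability is expressed by $\exists\pi.\Diamond_{\ge0}\mathrm{Goal}_\pi$, after adding an edge from the target to a new goal location with an unguarded loop. Items 1 and 2 thus follow from the undecidability of reachability with three clocks and one integer parameter [BBLS15], and with two clocks and two integer parameters [TW26].

For item 3, take an initial goal location with invariant $x\le0$. It has an edge to a second location, which returns to it under the guard $x=p$ and resets $x$. For $a\ge1$, the formula

$$\tilde\exists p\,(p=a\wedge\exists\pi.\Diamond_{=b}\mathrm{Goal}_\pi)$$

says that $a$ divides $b$. The first-order theory of $(\mathbb N,+,\mid)$ is undecidable [Rob49].

For item 4, we reduce from reachability for a PTA with one integer parameter. Add a new initial location with an edge resetting all clocks, and move all invariants into the guards.

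Replace each edge $e$ by an unguarded chain through two new locations. A fresh clock forces both to be left without delay. Label the first with propositions $e$ and $\mathrm{Now}$. Label the second with $R^x$ for each clock $x$ that $e$ resets. Delete the original clocks, and add a goal location as above. The result is a TA.

In the first new location of a chain, $\mathrm{LAST}(R^x_\pi)-\mathrm{LAST}(\mathrm{Now}_\pi)$ is the value that $x$ would have had. Let $\hat g_e$ be the guard of $e$ with this expression substituted for each clock $x$. A comparison $0\bowtie p$ is written with $\mathrm{LAST}(\mathrm{Now}_\pi)-\mathrm{LAST}(\mathrm{Now}_\pi)$. Then

$$\exists\pi.\ \Big(\bigwedge_e(e_\pi\to\hat g_e)\Big)\ \mathcal U_{\ge0}\ \mathrm{Goal}_\pi$$

holds for exactly those values of $p$ for which the target is reachable. ∎

The synthesis theorem for TAs in [WA24] is worded for all nest-free formulas, although its proof concerns RP formulas. Item 4 shows that some restriction on parameters in LAST predicates is necessary.

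## 7 Conclusion and perspectives

For TAs, we replaced the 6EXPTIME and 4EXPTIME bounds of [WA24] by exact complexities, on a fragment that contains all five examples of that paper. We also extended decidability and synthesis to width two with one unquantified integer model parameter.

Three directions remain. We have not determined the complexity of the problem in Theorem 13. Nested temporal operators are outside our results. Finally, our procedures have not been implemented.

## Appendix A. Omitted proof of Lemma 11

We use the proximity theorem of Cook, Gerards, Schrijver and Tardos [Sch86, Theorem 17.2], with zero objective. Let $A$ be an integer matrix with at most $D$ columns and all subdeterminants at most $\Delta$ in absolute value. If $\{\zeta:A\zeta\le\mathbf b\}$ contains an integer point, then each of its points is within $\ell_\infty$-distance $D\Delta$ of one of its integer points.

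Put $\Delta=(DH)^D$. We construct the two summands of $g$ separately.

*Integer parts.* On integer vectors $(\xi,\eta)$, having the same signs as $(\lfloor\mathbf x\rfloor,\lfloor\mathbf y\rfloor)$ is expressed by a system

$$A\eta\le C\xi+\mathbf c. \tag{3}$$

The entries of $A$ and $C$ are at most $H$ in absolute value, and those of $\mathbf c$ at most $L+1$. The system implies $\eta\ge0$.

At $\xi=\lfloor\mathbf x\rfloor$ it is feasible, so it has a vertex $\mathbf w=A_0^{-1}(C_0\lfloor\mathbf x\rfloor+\mathbf c_0)$ for some square subsystem. Let $\delta=|\det A_0|\le\Delta$.

Substitute $\eta=\lfloor\mathbf y\rfloor+L\zeta$ and divide by $L$. The new system has matrix $A$ and the integer solution $\zeta=0$. By proximity, (3) has an integer solution $\eta\equiv\lfloor\mathbf y\rfloor\pmod L$ within distance $D\Delta L$ of $\mathbf w$. Hence $\eta=(M\lfloor\mathbf x\rfloor+\mathbf u)/\delta$, where

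$$M=\delta A_0^{-1}C_0,\qquad \mathbf u=\delta A_0^{-1}\mathbf c_0+\delta(\eta-\mathbf w).$$

Both are integral. The entries of $M$ are at most $D\Delta H$, and those of $\mathbf u$ are at most $D\Delta(L+1)+D\Delta^2L$.

Substituting $\eta=(M\xi+\mathbf u)/\delta$ into (3) gives

$$(AM-\delta C)\,\xi\le\delta\mathbf c-A\mathbf u .$$

For a suitable $H'=(2DH)^{O(D^2)}$, this system has coefficients at most $H'$ and constants at most $H'L\le L'$. It holds at $\lfloor\mathbf x\rfloor$, and therefore at $\lfloor\mathbf x'\rfloor$ whenever $\mathbf x'\equiv_{H',L'}\mathbf x$. Since $\delta L$ divides $L'$, the vector $(M\lfloor\mathbf x'\rfloor+\mathbf u)/\delta$ is integral and congruent to $\lfloor\mathbf y\rfloor$ modulo $L$.

*Fractional parts.* The signs of $(\langle\mathbf x\rangle,\langle\mathbf y\rangle)$ give a system of equations and strict inequalities in $(\xi,\eta)$, with all entries at most $H$. It forces every coordinate of $\eta$ into $[0,1)$.

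Fix $\xi=\langle\mathbf x\rangle$ and make the inequalities weak. This gives a nonempty polytope. Choose at most $D+1$ vertices spanning its affine hull. Their barycentre lies in the relative interior. Each of the original strict inequalities holds at $\langle\mathbf y\rangle$, hence throughout the relative interior. So the barycentre solves the original system.

By Cramer's rule, each vertex is an affine function of $\langle\mathbf x\rangle$, with denominator at most $\Delta$ and numerator entries at most $D\Delta H$. The barycentre therefore has the form $(M'\langle\mathbf x\rangle+\mathbf u')/\delta'$, with all entries at most $(2DH)^{O(D^2)}$.

Substitute $\eta=(M'\xi+\mathbf u')/\delta'$ into the system and clear denominators. For a suitable $H'$ of the stated size, we obtain sign conditions on $\xi$ with all entries at most $H'$. They hold at $\langle\mathbf x\rangle$, and therefore at $\langle\mathbf x'\rangle$.

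The first summand of $g(\mathbf x')$ is thus a nonnegative integer vector, and the second has all coordinates in $[0,1)$. They are the integer and fractional parts of $g(\mathbf x')$, and they satisfy all the required signs and congruences. ∎
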